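# Prior-Free NFT Auctions That Are Truthful for Both the Bidders and the Seller

Claude

*Autonomous unpublished manuscript*

**Abstract.** The seller in an on-chain NFT auction can add bids of her own and, if one of them wins, list the token again. Milionis, Hirsch, Arditi and Garimidi deter this with commitments, deposits and a fee tuned to the value distribution. Their guarantee holds on average, against a seller who does not know the values. We show that a lottery combined with burning gives a guarantee on every bid profile, with no tuning. We assume risk-neutral participants, one bid per bidder, no censorship of bids, and randomness that nobody can predict or bias.

We construct a parameter-free auction in which truthful bidding is dominant. A seller who knows every value cannot gain from fake bids, even if she relists to the same truthful bidders any number of times. With at least two i.i.d. regular bidders, the auction earns a constant fraction of the optimal revenue. For any distribution whose two highest values have asymptotically equal means, the fraction tends to one. A variant for a single listing attains the optimal convergence rate over monotone hazard rate distributions.

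We also determine what the ingredients are worth. Consider anonymous mechanisms that are truthful for both sides, with i.i.d. regular bidders and an optimal revenue known only up to a factor $H$. The best guaranteed fraction drops to $\Theta(1/\log H)$ without burning, without lotteries among bidders, or if false-name bids by bidders must be deterred. If the seller can censor bids, it is $\Theta(1/(\log^*H)^2)$.

## 1 Introduction

A smart contract can enforce the rules of an auction, but it cannot tell who is behind a bid. In a second-price auction, a seller who sees the highest bid can therefore bid just below it. Hiding the bids does not end the problem: she can win her own auction, read the revealed bids, and sell again.

Milionis, Hirsch, Arditi and Garimidi [MHAG22] proposed a framework for this setting. They ask for incentive compatibility (IC) for the bidders, IC for the seller, and resistance to off-chain agreements. They show that the first and third properties force zero revenue. Their protocol gives up the third property and also weakens the second, so that fake bids are unprofitable only in expectation over a known distribution. Their impossibility theorem does not demand this second concession. It is a costly one, because the distribution of values for a unique object is rarely known.

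This leaves three questions:

1. Can an auction keep exact IC for both sides and earn nearly optimal revenue, without knowing anything about the market?
2. Can it also withstand relisting?
3. Which features of a blockchain are needed for this?

To answer them, we allow the mechanisms of [MHAG22] to draw lots.

**Definition 1 (Randomized single-item NFT auction mechanism).** For every finite list $\mathbf b$ of nonnegative bids, a mechanism specifies:

- winning probabilities $x_i(\mathbf b)\ge 0$, with sum at most $1$;
- expected payments $0\le p_i(\mathbf b)\le b_i$;
- the seller's expected revenue $0\le R(\mathbf b)\le\sum_i p_i(\mathbf b)$.

The rest of the payments is burned. The rules are Borel measurable and anonymous, meaning that relabeling the bids relabels the outcome. A mechanism is *scale-free* if multiplying all bids by a positive constant leaves $x$ unchanged.

Participants are risk-neutral. The lottery is drawn after bidding closes, and nobody can predict or bias it. As in [MHAG22], we ignore gas fees.

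Our main result, Theorem 3, answers the first two questions affirmatively. One fixed auction is bidder IC, seller IC and proof against relisting. It earns at least $1/96$ of the optimal revenue from any $n\ge2$ i.i.d. regular bidders; we have not optimized this constant. Its revenue is asymptotically optimal for bounded, exponential and log-normal values, among others. It uses no prior, no hidden bids and no forfeitable deposits.

The protocol rests on three ideas:

1. Every bid that affects the price wins with positive probability, so influence costs money.
2. The winning probabilities are those of the equilibrium of a raffle, also known as a Tullock contest. Theorem 1 explains this choice: no scale-free mechanism that is IC for both sides earns more than the raffle, on any profile.
3. The fee depends on the largest winning probability. It is high when one bid dominates, and it vanishes when many bids are close to the top.

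Theorem 2 answers the third question. Suppose there are at least two i.i.d. regular bidders, and the designer knows only that the optimal revenue lies in $[1,H]$. The best fraction of it that a mechanism with IC for both sides can guarantee is as follows.

| Additional requirement | Best guarantee |
|---|---|
| None, or proof against relisting | $\Theta(1)$ |
| The seller cannot gain by censoring bids | $\Theta(1/(\log^*H)^2)$ |
| Nothing is burned | $\Theta(1/\log H)$ |
| A mixture of deterministic IC mechanisms | $\Theta(1/\log H)$ |
| Bidders cannot gain from false-name bids | $\Theta(1/\log H)$ |

Here $\log^*H$ is the number of natural logarithms needed to bring $H$ down to at most $1$.

Our auction has two limitations. Like the protocol of [MHAG22], it does not resist off-chain agreements. Unlike a second-price auction, it may award the NFT to a lower bidder, and a bidder can gain by submitting several bids. The last row of the table shows that vulnerability to false names is unavoidable for a constant guarantee.

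### 1.1 Existing NFT Auction Mechanisms

English and second-price auctions need no prior, but an informed seller can push the price up to the highest value. A Dutch auction leaves her no such opportunity, but its bidders have no dominant strategy. A fixed price is safe for both sides, but someone must know where to set it.

The commit–reveal protocol of [MHAG22] keeps the second-price rule. Its revenue guarantee assumes a distribution with bounded inverse hazard rate $(1-F)/f$, and its deposit and fee are computed from that distribution. A seller who already knows the highest value can still commit to a bid just below it at no risk.

### 1.2 Related Academic Work

Akbarpour and Li [AL20] introduced credible auctions. Ferreira and Weinberg [FW20] and Chitra, Ferreira and Kulkarni [CFK23] obtain credibility from commitments and collateral, under a known prior and against a seller who does not know the values.

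The closest results concern a fully informed seller. Komo, Kominers and Roughgarden [KKR24] show that the Dutch auction is the only public optimal auction that resists her. Zeng [Zen25] characterizes the first-price auction with a concealed number of bidders. He also shows that a posted price is optimal when this number is disclosed and the seller controls the randomness. As he reports, Shinozaki [Shi25] arrives at posted prices under strategy-proofness and a prior-free revenue criterion. Our results show that burning and a trusted lottery, used together, beat even random posted prices by an unbounded factor.

Seller IC and burning come from transaction fee mechanism design [Rou21]. The idea of combining random selection with burning appears in the burning second-price auction of Chung and Shi [CS23]. Their positive result includes collusion resistance, but uses a modified utility in which unconfirmed fake bids are costly. In our model a losing bid is free. The paper [MHAG22] argues that a contract, which records all bids, admits mechanisms that a block producer does not. Theorem 2 proves such a separation and gives its exact order.

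The raffle equilibrium is due to Tullock [Tul80] and, for unequal values, Hillman and Riley [HR89]. Garimidi, Neuder and Roughgarden [GNR26] use such contests to spread out procurement. Nguyen and Vojnović [NV10] study prior-free revenue from auctions that always allocate, with an honest seller.

Pan, Mazorra, Schlegel and Mamageishvili [PMSM24] prove that the second-price auction is the only symmetric, truthful, Sybil-proof mechanism that always allocates. Our false-name bound shares their two steps: flood the auction with bids, then compare expected utilities. We must also handle mechanisms that withhold the item.

## 2 Properties and Impossibility Results

We label bids so that $b_1\ge b_2\ge\cdots$. For a set $S$ of bids, let $\mathbf b_S$ be the corresponding sublist, and put $X_S=\sum_{i\in S}x_i$ and $P_S=\sum_{i\in S}p_i$. For a bid $v$ facing a list $\beta$ of other bids, write $x(v;\beta)$, $p(v;\beta)$ and $u(v;\beta)=vx(v;\beta)-p(v;\beta)$.

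**Definition 2 (Two-sided IC).** A mechanism is *two-sided IC* if it has both of the following properties.

1. *Bidder IC:* $u(v;\beta)\ge vx(z;\beta)-p(z;\beta)$ for all $v,z,\beta$.
2. *Seller IC:* for every division of a profile $\mathbf b$ into real bids $T$ and fake bids $S$,
$$R(\mathbf b)-P_S(\mathbf b)\le R(\mathbf b_T).\tag{1}$$

These are the unrelaxed conditions of [MHAG22], with expectations taken over the lottery alone.

By Myerson's lemma [Mye81], bidder IC holds exactly when $x(\cdot\,;\beta)$ is nondecreasing and $u(v;\beta)=\int_0^v x(z;\beta)\,dz$. In that case $p(\cdot\,;\beta)$ is nondecreasing and $p(v;\beta)\le vx(v;\beta)$. Since $(u(z)/z)'=p(z)/z^2$ almost everywhere,
$$\int_0^v\frac{p(z;\beta)}{z^2}\,dz\le\frac{u(v;\beta)}v\le x(v;\beta)\le1.\tag{2}$$
Let $\pi(v)=p(v;\emptyset)$ be the payment of a lone bidder. Taking $T=\{i\}$ in (1) gives
$$R(\mathbf b)\le\pi(b_i)+\sum_{j\ne i}p_j(\mathbf b).\tag{3}$$

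**Definition 3 (Raffle price).** Let
$$d_{\mathbf b}(t)=\sum_{i:\,b_i>0}(1-t/b_i)^+.$$
If at least two bids are positive, the *raffle price* $\theta(\mathbf b)$ is the unique $t>0$ with $d_{\mathbf b}(t)=1$. Otherwise $\theta(\mathbf b)=0$.

This is the equilibrium ticket revenue of a raffle among players with commonly known values $\mathbf b$ [HR89], although our proofs do not use that fact. At $t=(1-1/k)b_k>0$, each of the first $k$ terms of $d_{\mathbf b}$ is at least $1/k$. Hence
$$\theta(\mathbf b)\ge(1-1/k)\,b_k\quad\text{for every }k.\tag{4}$$

All value distributions $D$ are on $[0,\infty)$ and have finite positive mean. Suppose $D$ is supported on an interval, with distribution function $F$ and positive density $f$. It is *regular* if $qF^{-1}(1-q)$ is concave in $q$. It has *monotone hazard rate* (MHR) if $(1-F)/f$ is nonincreasing.

We write $B_1\ge B_2\ge\cdots$ for $n$ ordered independent draws from $D$. We write $\mathrm{OPT}$ for the optimal expected revenue of a trusted auctioneer who knows $D$ and $n$. Thus $\mathbb E B_2\le\mathrm{OPT}\le\mathbb EB_1$.

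**Theorem 1 (The raffle ceiling).** *Every two-sided IC mechanism satisfies*
$$R(\mathbf b)\le\theta(\mathbf b)+\pi(b_1)$$
*on every nonempty profile. If it is scale-free, then $R(\mathbf b)\le\theta(\mathbf b)$.*

*Moreover, for every two-sided IC mechanism and every $n\ge3$,*
$$\inf_{D\text{ exponential}}\frac{\mathbb ER}{\mathbb EB_2}\le1-\frac{\ln\ln n-3}{\ln n-1}.$$

The proof is in Appendix A. We next list four further properties that a designer might want.

**Definition 4.** A mechanism is:

1. *burn-free* if $R=\sum_ip_i$;
2. *lottery-free* if it is a fixed probability mixture of two-sided IC mechanisms, each having all $x_i\in\{0,1\}$ whenever the bids are distinct;
3. *false-name-proof* if $u(v;\beta)\ge vX_Q(\beta,Q)-P_Q(\beta,Q)$ for all $v,\beta$ and every finite list $Q$ of bids that the bidder could submit instead of $v$;
4. *censorship-proof* if $R(\mathbf b_T)\le R(\mathbf b)$ for every sublist $\mathbf b_T$ of every profile $\mathbf b$.

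The last property is needed when the seller chooses which bids are recorded, as a miner does.

The *$H$-guarantee* of a mechanism is the infimum of $\mathbb ER/\mathrm{OPT}$ over all regular $D$ and all $n\ge2$ with $1\le\mathrm{OPT}\le H$. The mechanism may depend on $H$, but not on $D$.

**Theorem 2 (The cost of each further property).** *As $H\to\infty$, the supremum of the $H$-guarantee over two-sided IC mechanisms is:*

1. *$\Theta(1/\log H)$ among burn-free mechanisms;*
2. *$\Theta(1/\log H)$ among lottery-free mechanisms;*
3. *$\Theta(1/\log H)$ among false-name-proof mechanisms;*
4. *$\Theta(1/(\log^*H)^2)$ among censorship-proof mechanisms.*

The proof is in Appendices C–E. The upper bounds use only uniform and exponential distributions. The matching mechanisms sometimes leave the NFT unsold.

## 3 Resistance to Relisting and Our Proposed Protocol

Condition (1) concerns one listing. With a lottery, the seller might also try to repeat the auction until she likes the outcome. The following stronger condition rules this out.

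**Definition 5.** A mechanism is *relist-proof* if it always allocates the NFT when there is a bid and, for every division into real bids $T$ and fake bids $S$,
$$R(\mathbf b)-P_S(\mathbf b)\le X_T(\mathbf b)\,R(\mathbf b_T).\tag{5}$$

To see why this suffices, suppose that the real bidders submit their values $\mathbf b_T$ in every listing, as in [MHAG22]. The seller knows these values, chooses fake bids adaptively, and may relist whenever she wins. By (5), her expected profit from each listing is at most $R(\mathbf b_T)$ times the probability that a real bidder wins that listing. These events are disjoint. Her expected total over any number of listings is therefore at most the honest revenue $R(\mathbf b_T)$.

**Theorem 3.** *There are two scale-free, two-sided IC mechanisms $M_1$ and $M_\infty$, of which $M_\infty$ is also relist-proof. Both always allocate the NFT, and charge only the winner, at most his bid. They have the following guarantees.*

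1. *On every profile with at least two bids and $b_1>0$, both earn at least $b_2^2/(8b_1)$. With $\Delta=1-\theta(\mathbf b)/b_1$,*
$$R_{M_1}\ge(1-3\Delta)\,b_1,\qquad R_{M_\infty}=\Big(1-\Delta-\Delta\ln\frac1\Delta\Big)b_1.$$
2. *For every regular $D$ and every $n\ge2$, both earn at least $\mathrm{OPT}/96$ in expectation.*
3. *For every $D$ with $\mathbb EB_2/\mathbb EB_1\to1$ as $n\to\infty$, both earn $(1-o(1))\,\mathbb EB_1$.*
4. *Uniformly over MHR distributions,*
$$\frac{\mathbb ER_{M_1}}{\mathbb EB_1}\ge1-O\Big(\frac{\ln\ln n}{\ln n}\Big),\qquad\frac{\mathbb ER_{M_\infty}}{\mathbb EB_1}\ge1-O\Big(\frac{(\ln\ln n)^2}{\ln n}\Big).$$

By Theorem 1, every scale-free two-sided IC mechanism falls short of $b_1$ by at least $\Delta b_1$. So the shortfall of $M_1$ is within a factor $3$ of the best in that class *on every profile*. Its rate in part 4 is optimal among all two-sided IC mechanisms.

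Part 3 makes both auctions *asymptotically second-price* in the sense of [MHAG22]. Its hypothesis holds if $D$ is bounded, or if $D$ has a density with $(1-F(z))/f(z)=o(z)$ as $z\to\infty$. Indeed,
$$\mathbb E[B_1-B_2]=\int_0^\infty nF^{n-1}(1-F)\,dz.$$
The integral over any bounded interval tends to zero, and the region where $1-F\le\varepsilon zf$ contributes at most $\varepsilon\,\mathbb EB_1$. This covers every distribution supported on an interval that meets the hypothesis of [MHAG22]. It also covers the log-normal distributions.

The two mechanisms differ only in their fee functions:
$$g_1(x)=\frac{2x}{1+x},\qquad g_\infty(x)=\frac{x\ln(1/x)}{1-x},\qquad g_\infty(1)=1.$$
With $g$ denoting the chosen fee function, the protocol runs as follows.

1. The seller transfers the NFT to the contract.
2. Bidders submit funded bids until a deadline. The bids may be public.
3. The contract computes $\theta=\theta(\mathbf b)$. It sets $x_i=(1-\theta/b_i)^+$ for positive bids and $x_i=0$ for zero bids. If all bids are zero, it uses equal probabilities.
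4. It draws the winner $i$ with probability $x_i$ and charges him $p_i/x_i$, where
$$p_i=b_ix_i-\int_0^{b_i}x(z;\mathbf b_{-i})\,dz.$$
5. It pays the seller $R=\theta\,(1-g(x_1))$, burns the rest of the winner's payment, and refunds everything else.

## 4 Protocol Analysis

This section proves Theorem 3. We begin with two facts about the rules.

First, the allocation is monotone. If some other bid is positive, then $x_i=1-d_{\mathbf b_{-i}}(\theta)$ for $b_i>0$, and $\theta$ is nondecreasing in $b_i$. If no other bid is positive, then $x_i=1$ for every $b_i>0$. Myerson's lemma now gives bidder IC.

Second, writing $\varepsilon=1-x$, we have
$$1-g_1(x)=\sum_{m\ge1}\frac{\varepsilon^m}{2^m},\qquad1-g_\infty(x)=\sum_{m\ge1}\frac{\varepsilon^m}{m(m+1)}.$$
Both fee functions are therefore increasing, and
$$\frac\varepsilon2\le1-g(x)\le\sum_{m\ge1}\frac{\varepsilon^m}{m+1}.\tag{6}$$
The elementary inequality $\ln(1/x)\ge2(1-x)/(1+x)$ also gives $x\le g_1(x)\le g_\infty(x)\le1$ on $(0,1]$.

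### 4.1 Fake Bids by the Seller

Call a bid *active* if it exceeds $\theta$. When $\theta>0$, at least two bids are active. We first show that active bids are expensive.

**Lemma 1.** *Suppose $\theta>0$ and exactly $k$ bids are active. For every active bid $i$, we have $p_i\ge\theta x_i$ if $k\ge3$, and $p_i\ge R(\mathbf b)$ if $k=2$.*

*Proof.* Let $A$ be the set of the other active bids. Since $\theta/b_j=1-x_j$ for $j\in A$,
$$\sum_{j\in A}\frac\theta{b_j}=k-2+x_i.$$
Suppose that bidding $z$ would give $i$ a winning probability $y\in(0,1)$. The raffle price would then be $t=z(1-y)$, and
$$1-y=d_{\mathbf b_{-i}}(t)\ge\sum_{j\in A}\Big(1-\frac t{b_j}\Big)=k-1-\frac t\theta(k-2+x_i).$$
Rearranging gives
$$z\ge\frac{\theta}{k-2+x_i}\cdot\frac{k-2+y}{1-y}.$$
The right side increases with $y$. The Myerson payment equals $\int_0^{x_i}\inf\{z:x(z;\mathbf b_{-i})\ge y\}\,dy$, so
$$p_i\ge\frac\theta{k-2+x_i}\int_0^{x_i}\frac{k-2+y}{1-y}\,dy.$$

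If $k\ge3$, the integrand is at least $(k-2+y)(1+y)\ge k-2+2y$. This gives $p_i\ge\theta x_i$.

If $k=2$, the bound reads $p_i\ge\theta\sum_{m\ge1}x_i^m/(m+1)$. Since $x_i\ge x_2=1-x_1$, inequality (6) gives $p_i\ge R(\mathbf b)$. ∎

In particular $R\le p_i/x_i$ for every possible winner, so the contract can always pay the seller.

Now fix a division into real bids $T$ and fake bids $S$. When some real bid is positive, let $w$ be the highest real bid, and put
$$d(t)=d_{\mathbf b_T}(t),\qquad\xi(t)=1-t/w,\qquad G(t)=t\big(d(t)-g(\xi(t))\big).$$
The next lemma reduces every attack to the choice of a single number, the raffle price.

**Lemma 2.** *For either fee function, at least one of the following holds:*

- *both (1) and (5) hold for this division;*
- *$\theta>0$, at least two real bids are active, and $R(\mathbf b)-P_S(\mathbf b)\le G(\theta)$.*

*Proof.* Both inequalities hold whenever $R(\mathbf b)\le P_S(\mathbf b)$. This covers $\theta=0$. By Lemma 1, it also covers the case of exactly two active bids, at least one of them fake. If exactly two bids are active and both are real, then $X_T=1$ and $R(\mathbf b)=R(\mathbf b_T)$, so both inequalities hold again.

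Suppose at least three bids are active. Lemma 1 gives $P_S\ge\theta(1-X_T)$, and hence
$$R(\mathbf b)-P_S\le\theta\,(X_T-g(x_1)).$$
If at most one real bid is active, then $X_T\le x_1\le g(x_1)$, so this is nonpositive. Otherwise, use $X_T=d(\theta)$ and $x_1\ge\xi(\theta)$. ∎

It remains to treat the second alternative. Put $\theta'=\theta(\mathbf b_T)$. Then
$$0<\theta'\le\theta,\qquad d(\theta')=1,\qquad G(\theta')=R(\mathbf b_T).$$
For $t\in[\theta',\theta]$, let $a=a(t)\ge2$ be the number of real bids above $t$. The functions $d$ and $G$ are continuous and piecewise smooth on this interval. Except at finitely many points,
$$td'=-(a-d),\qquad t\xi'=-(1-\xi),\qquad0<d\le\min\{1,a\xi\}.\tag{7}$$

**Lemma 3.** *$M_1$ is seller IC.*

*Proof.* We have $(1-x)g_1'(x)-g_1(x)=4/(1+x)^2-2$. By (7),
$$G'=2d-a-2+\frac4{(1+\xi)^2}\le2d-a-2+\frac4{(1+d/a)^2}.$$
The last expression is convex in $d\in[0,1]$. Its values at the endpoints are $2-a$ and $-a(a-1)^2/(a+1)^2$, both nonpositive. Thus $G(\theta)\le G(\theta')=R(\mathbf b_T)$, and Lemma 2 gives (1). ∎

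### 4.2 Repeated Auction

Against relisting, we must control the seller's profit per unit probability of a real sale, which is bounded by $G/d$. The fee $g_\infty$ is chosen to satisfy
$$1+(1-x)g_\infty'(x)=\frac{g_\infty(x)}x.\tag{8}$$
This identity follows by differentiating $(1-x)g_\infty(x)=x\ln(1/x)$.

**Lemma 4.** *$M_\infty$ is relist-proof, and hence seller IC.*

*Proof.* By (7) and (8),
$$d\cdot\Big(\frac Gd\Big)'=d+(1-\xi)g_\infty'(\xi)-\frac{a\,g_\infty(\xi)}d\le1+(1-\xi)g_\infty'(\xi)-\frac{g_\infty(\xi)}\xi=0.$$
So $G/d$ is nonincreasing on $[\theta',\theta]$. It follows that $G(\theta)\le d(\theta)G(\theta')=X_TR(\mathbf b_T)$, and Lemma 2 gives (5). ∎

**Remark.** For this allocation rule, relist-proofness forces the logarithm in the fee. Take $k\ge2$ bids equal to $1$, so that $\Delta=1/k$. A bidder who lowers his bid to $1-1/(2k-2)$ still wins with probability $1/(2k-1)$. His truthful utility is therefore at least $1/(4k^2)$.

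Let $L_k=1-R$ on this profile. Applying (5) to $k$ real and $k$ fake bids gives $2kL_{2k}\ge kL_k+1/8$. Hence $L_k=\Omega((\log k)/k)$ along powers of two. We do not know whether another allocation rule avoids this factor.

### 4.3 Final Proof of Theorem 3

We need three estimates on order statistics, proved in Appendix B.

**Lemma 5.** *Let $\bar\Delta=\mathbb E[B_1-\theta]/\mathbb EB_1$.*

1. *If $D$ is regular and $n\ge2$, then $\mathbb E[B_2^2/B_1]\ge\mathrm{OPT}/12$.*
2. *If $\mathbb EB_2/\mathbb EB_1\to1$, then $\bar\Delta\to0$.*
3. *Uniformly over MHR distributions, $\bar\Delta=O(\ln\ln n/\ln n)$.*

*Proof of Theorem 3.* Bidder IC was shown above, and Lemmas 3 and 4 give the seller's properties. The allocation is scale-free and sums to one by the definition of $\theta$. The winner pays $p_i/x_i\le b_i$.

For part 1, note that $x_1=\Delta$. By (6) and (4), both mechanisms have
$$R\ge\frac{\theta^2}{2b_1}\ge\frac{b_2^2}{8b_1}.$$
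Substituting $\theta=(1-\Delta)b_1$ gives the formula for $M_\infty$. It also gives
$$R_{M_1}=\frac{(1-\Delta)^2}{1+\Delta}\,b_1\ge(1-3\Delta)b_1.$$
Part 2 now follows from Lemma 5(1).

The function $\varphi(x)=x+x\ln(1/x)$ is increasing and concave on $[0,1]$. Jensen's inequality, under the law weighted by $B_1$, gives
$$\mathbb ER_{M_\infty}\ge(1-\varphi(\bar\Delta))\,\mathbb EB_1.$$
Also $\mathbb ER_{M_1}\ge(1-3\bar\Delta)\,\mathbb EB_1$. Parts 3 and 4 follow from the rest of Lemma 5. ∎

## Appendix A. Proof of Theorem 1

Let $p^*=\max_ip_i$. We claim that $\sum_ip_i-p^*\le\theta$. If $\theta=0$, at most one bidder pays, and the claim is immediate. Otherwise, sum over the positive bids and use $\sum_ip_i/b_i\le\sum_ix_i\le1$:
$$\sum_ip_i-\theta\le\sum_ip_i\Big(1-\frac\theta{b_i}\Big)\le p^*d_{\mathbf b}(\theta)=p^*.$$
Applying (3) to a bidder who pays $p^*$ now gives $R\le\theta+\pi(b_1)$.

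In a scale-free mechanism, $x(v;\emptyset)$ is constant for $v>0$. Hence $\pi=0$.

For the last statement, let the $B_i$ come from the exponential distribution with mean $1$. By (2),
$$\int_0^\infty\frac{\mathbb E\,\pi(sB_1)}{s}\,\frac{ds}s\le\mathbb EB_1<\infty.$$
Therefore $\inf_s\mathbb E\,\pi(sB_1)/s=0$. Since $\theta(s\mathbf b)=s\theta(\mathbf b)$, the infimum in the theorem is at most $\mathbb E\theta/\mathbb EB_2$.

If $\theta>t>0$, then $\sum_i(B_i-t)^+\ge t\,d_{\mathbf B}(\theta)=t$. Markov's inequality gives $\Pr(\theta>t)\le ne^{-t}/t$. With $t_0=\ln n-\ln\ln n\ge\frac12\ln n$, we obtain
$$\mathbb E\theta\le t_0+\frac{ne^{-t_0}}{t_0}\le t_0+2.$$
Finally, $\mathbb EB_2=\sum_{j=2}^n1/j\ge\ln n-1$. ∎

## Appendix B. Proof of Lemma 5

**Part 1.** Write $v(q)=F^{-1}(1-q)$. Since $qv(q)$ is concave and nonnegative,
$$q'v(q')\ge(1-q')\,qv(q)\qquad\text{for }0<q\le q'<1.\tag{9}$$
Let $q_1<q_2$ be the two smallest of $n$ independent uniform quantiles, so that $B_i=v(q_i)$. Then $B_2/B_1\ge(1-q_2)q_1/q_2$. Given $q_2$, the ratio $q_1/q_2$ is uniform on $[0,1]$. Both $v(q_2)$ and $1-q_2$ decrease in $q_2$, so their covariance is nonnegative. Hence
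$$\mathbb E\frac{B_2^2}{B_1}\ge\frac12\,\mathbb E[v(q_2)(1-q_2)]\ge\frac{n-1}{2(n+1)}\,\mathbb EB_2\ge\frac{\mathbb EB_2}6.$$
The Bulow–Klemperer theorem [BK96] says that $\mathbb EB_2$ is at least the optimal revenue from $n-1$ regular bidders. That revenue is at least $(1-1/n)\mathrm{OPT}$, as one sees by simulating the missing bidder. So $\mathbb EB_2\ge\mathrm{OPT}/2$.

For the other two parts, we use the following consequence of (4):
$$\bar\Delta\le\frac1k+\frac{\mathbb E[B_1-B_k]}{\mathbb EB_1}\qquad(k\le n).\tag{10}$$

**Part 2.** Let $m_n$ be the expected maximum of $n$ draws. Deleting a random draw shows that $\mathbb E[B_1-B_2]=n(m_n-m_{n-1})$. By hypothesis, $m_n-m_{n-1}=o(m_n/n)$. Summing gives $m_n-m_{\lfloor n/k\rfloor}=o(m_n)$ for each fixed $k$.

Form $k$ disjoint groups of $\lfloor n/k\rfloor$ draws. Then $B_k$ is at least the smallest group maximum, so
$$\mathbb E[B_1-B_k]\le k\,(m_n-m_{\lfloor n/k\rfloor})=o(m_n).$$
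In (10), let $n\to\infty$ and then $k\to\infty$.

**Part 3.** We use the classical monotonicity of normalized spacings [BP66], and include its short proof. Put $B_{n+1}=0$ and
$$\delta_j=j\,\mathbb E[B_j-B_{j+1}]=j\binom nj\int_0^\infty(1-F)^jF^{n-j}\,dz.$$
Comparing the integrand with the density of $B_j$ shows that $\delta_j=\mathbb E[(1-F(B_j))/f(B_j)]$ for $j<n$. For $j=n$, $\delta_j$ is at least this expectation. By MHR, $\delta_1\le\dots\le\delta_n$. Therefore
$$\frac{\mathbb E[B_1-B_k]}{\mathbb EB_1}=\frac{\sum_{j<k}\delta_j/j}{\sum_{j\le n}\delta_j/j}\le\frac{\sum_{j<k}1/j}{\sum_{j\le n}1/j}\le\frac{1+\ln k}{\ln n}.$$
Take $k=\lceil\ln n\rceil$ in (10). ∎

## Appendix C. Proof of Theorem 2, Parts 1 and 2

All our matching constructions use the following standard type of estimate.

**Lemma 6.** *For regular $D$ and $n\ge2$, with probability at least $1/(8e)$,*
$$\mathrm{OPT}/2\le B_2\le B_1\le3\,\mathrm{OPT}.$$

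*Proof.* A regular bidder who is served with probability $q$ pays at most $qv(q)$ in expectation [Mye81]. By concavity and (9),
$$\mathrm{OPT}\le n\sup_{q\le1/n}qv(q)\le2v(1/n).$$
The price $v(1/(2n))$ sells with probability at least $1-e^{-1/2}>1/3$, so it is at most $3\,\mathrm{OPT}$. The probability that two quantiles lie in $[1/(2n),1/n]$ and all others exceed $1/n$ is $\frac18(1-1/n)^{n-1}\ge1/(8e)$. ∎

**Constructions for parts 1–3.** Draw $r$ uniformly from the powers of two in $[1/2,H]$.

- For part 1, sell at price $r$ to a uniformly chosen bidder among those bidding at least $r$. Burn nothing.
- For parts 2 and 3, run a second-price auction with reserve $r$ and uniform tie-breaking. On a sale, pay the seller $r$ and burn the rest.

Both mechanisms are bidder IC for every $r$. The second is also false-name-proof, since a winner pays at least the reserve and the highest rival bid.

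Both are seller IC for every $r$. If a real bid reaches $r$, the seller already earns the maximum possible amount. Otherwise, any winner is fake and pays at least what she receives.

With probability $\Omega(1/\log H)$ we have $r\in(\mathrm{OPT}/4,\mathrm{OPT}/2]$. Lemma 6 then gives an $H$-guarantee of $\Omega(1/\log H)$.

**Upper bounds for parts 1 and 2.** In a burn-free mechanism, (3) gives $p_i\le\pi(b_i)$.

In each component of a lottery-free mechanism, at most one bidder pays when the bids are distinct. So (3) gives $R\le\pi(b_1)$, and this inequality survives mixing.

Take two bidders uniform on $[s,2s]$, where $1\le s\le H/2$. Then $s\le\mathrm{OPT}\le2s$. In either class, an $H$-guarantee of $\rho$ forces $\rho s\le2\pi(2s)$. By (2), $\rho\le4/\ln(H/2)$. ∎

## Appendix D. Proof of Theorem 2, Part 3

Only the upper bound remains. Fix a false-name-proof, two-sided IC mechanism. We show that, in suitable large markets, it almost never sells to anyone except the highest bidder.

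Let $D_{t,n}$ be the exponential distribution with mean $t/\ln n$. The two highest of $n$ draws from it both converge to $t$ in $L^1$. Let $\alpha_n(t)$ be the probability of a sale when the bids are $n$ such draws. Put
$$\alpha(t)=\limsup_{n\to\infty}\alpha_n(t).$$
This is a Borel function with values in $[0,1]$.

**Lemma 7.** *For every $\ell\ge1$ and almost every $(v,\beta)\in(0,\infty)^{1+\ell}$,*
$$u(v;\beta)\ge\alpha(\max\beta)\,(v-\max\beta)^+.$$

*Proof.* We first record a bound on total variation distance. Consider an unordered list of $M-1$ independent draws from a density $f$ and one independent draw from a density $h\le Cf$. Relative to $M$ draws from $f$, its likelihood ratio is $\frac1M\sum_ih(y_i)/f(y_i)$. This has mean $1$ and variance at most $C/M$. The two laws are therefore within distance $\sqrt{C/M}$.

Fix $v>t>0$ and nondegenerate compact intervals $I_1,\dots,I_\ell\subset(0,t)$. Draw the $\beta_j$ independently and uniformly from the $I_j$. Let a bidder of value $v$ submit a list $Q$ of $N-\ell$ independent draws from $D_{t,N}$.

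The density of $D_{t,N}$ is $f_N(z)=(\ln N/t)N^{-z/t}$. So every $\beta_j$ has density at most $C_Nf_N$, for some $C_N=o(N)$. Replace the $\beta_j$ one at a time by draws from $f_N$. The bound above shows that the unordered list $(\beta,Q)$ is within distance $o(1)$ of $N$ draws from $f_N$. Its probability of a sale is thus $\alpha_N(t)+o(1)$.

Likewise, the rivals of $\beta_j$ are independent of $\beta_j$ and within distance $o(1)$ of $N-1$ draws from $f_N$. Against such draws, a further draw from $f_N$ wins with probability at most $1/N$, by anonymity. Hence $\beta_j$ wins with probability at most $C_N/N+o(1)=o(1)$. It follows that $\mathbb EX_Q=\alpha_N(t)+o(1)$.

Since $P_Q\le X_Q\max Q$ and $u\ge0$, false-name-proofness gives
$$u(v;\beta)\ge(v-\max Q)^+X_Q.$$
Also $\max Q\to t$ in probability. Taking expectations and the upper limit in $N$ yields
$$\mathbb E\,u(v;\beta)\ge(v-t)\alpha(t).$$

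The intervals were arbitrary. By Lebesgue differentiation, $u(v;\beta)\ge(v-t)\alpha(t)$ for almost every $\beta\in(0,t)^\ell$. By Fubini's theorem, for almost every $(v,\beta)$ with $v>\max\beta$, this inequality holds for almost every $t\in(\max\beta,v)$.

For almost every $\beta$, the number $\max\beta$ is a Lebesgue point of $\alpha$. Averaging over $t$ in shrinking intervals to its right proves the claim. The case $v\le\max\beta$ is trivial. ∎

**Lemma 8.** *Let $t$ be a Lebesgue point of $\alpha$, and draw $n$ bids from $D_{t,n}$. Then $Y=\sum_{j\ge2}x_j$ satisfies $\mathbb EY\to0$.*

*Proof.* Put $\sigma=t/\ln n$. Let $v$ be one bidder's value and $\beta$ the other values. The utility formula and the exponential density give
$$n\,\mathbb E\,u(v;\beta)=n\sigma\,\mathbb E\,x(v;\beta)=\sigma\alpha_n(t).$$
By Lemma 7 and memorylessness, the highest bidder's expected utility is at least
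$$\mathbb E[\alpha(B_2)(B_1-B_2)]=\sigma\,\mathbb E\alpha(B_2).$$

For $n\ge4$, the density of $(B_2-t)/\sigma$ is at most $\exp(-2y-e^{-y}/2)$, which is bounded and integrable. Since $t$ is a Lebesgue point, $\mathbb E\alpha(B_2)\to\alpha(t)$. Consequently, the nonnegative quantity
$$\eta_n=\frac n\sigma\,\mathbb E\big[u(v;\beta)\mathbf 1\{v<\max\beta\}\big]\le\alpha_n(t)-\mathbb E\alpha(B_2)$$
tends to zero.

Fix $\varepsilon>0$. Monotonicity gives $\varepsilon\sigma\,x(v;\beta)\le u(v+\varepsilon\sigma;\beta)$. The density of $v+\varepsilon\sigma$ is at most $e^\varepsilon$ times that of $v$. Therefore
$$n\,\mathbb E\big[x(v;\beta)\mathbf 1\{v+\varepsilon\sigma<\max\beta\}\big]\le e^\varepsilon\eta_n/\varepsilon\to0.$$
Any other win by a lower bidder requires $B_1-B_2\le\varepsilon\sigma$, which has probability at most $\varepsilon$. So $\limsup_n\mathbb EY\le\varepsilon$, and $\varepsilon$ was arbitrary. ∎

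Now suppose that the $H$-guarantee is $\rho$. Let $t\in(1,H)$ be a Lebesgue point of $\alpha$. Under $D_{t,n}$ we have $\mathrm{OPT}\to t$, so the guarantee applies for all large $n$.

By (3), $R\le\pi(B_1)+B_1Y$. We have $B_1\to t$ in $L^1$, and $\pi$ is nondecreasing with $\pi(z)\le z$. Lemma 8 therefore gives
$$\rho t\le\limsup_n\mathbb ER\le\pi(2t).$$
This holds for almost every $t\in(1,H)$. By (2), $\rho\le2/\ln H$. ∎

## Appendix E. Proof of Theorem 2, Part 4

### E.1 The upper bound

Let a censorship-proof, two-sided IC mechanism have $H$-guarantee $\rho\in(0,1]$. We build a profile of widely separated bids that yields little revenue. We then show that its bidders need large winning probabilities.

Apply the guarantee to two bidders uniform on $[s,2s]$. For every $s\in[1,H/2]$, it provides bids $w(s),w'(s)\in[s,2s]$ with
$$R(w(s),w'(s))\ge\rho s.\tag{11}$$

**Building the profile.** We construct lists $W_j$ and numbers $a_j\ge1$ and $A_j\le H/2$ such that $R(W_j)\le\rho a_j/2$. Write $K_j=A_j/a_j$. Start with $W_0=\emptyset$, $a_0=1$ and $A_0=H/2$.

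Suppose $K_j>1$. By (2), $\int_0^\infty p(2s;W_j)s^{-2}\,ds\le2$. The interval $[\sqrt{a_jA_j},A_j]$ has measure $\frac12\ln K_j$ under $ds/s$. So it contains a point $s_{j+1}$ with
$$p(2s_{j+1};W_j)\le\frac{4s_{j+1}}{\ln K_j}.$$
Append $w(s_{j+1})$ to $W_j$ to form $W_{j+1}$, and set
$$a_{j+1}=a_j+\frac{8s_{j+1}}{\rho\ln K_j},\qquad A_{j+1}=\frac{s_{j+1}}4.$$
Seller IC, with the new bid regarded as fake, gives $R(W_{j+1})\le\rho a_{j+1}/2$. Moreover,
$$\frac1{K_{j+1}}\le\frac4{\sqrt{K_j}}+\frac{32}{\rho\ln K_j}\le\frac{36}{\rho\ln K_j}.\tag{12}$$

**Bounding its length.** Suppose $K_0,\dots,K_m>1$, and write $W=W_m$. Then $s_{j+1}\le s_j/4$ for $1\le j<m$, and $R(W)\le\rho s_m/2$.

Fix $i<j\le m$, and let bidder $i$ change his bid to $w'(s_j)$. The new profile contains the pair in (11) for $s=s_j$. By censorship-proofness, its revenue is at least $\rho s_j$. The same property gives $R(W_{-i})\le R(W)\le\rho s_j/2$. Seller IC now forces
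$$p(w'(s_j);W_{-i})\ge\rho s_j/2.$$
Payments are monotone, so
$$\int_{2s_j}^{4s_j}\frac{p(z;W_{-i})}{z^2}\,dz\ge\frac\rho8.$$
For $j>i$, these intervals are disjoint and lie below $w(s_i)$. By (2), $x_i(W)\ge(m-i)\rho/8$. The winning probabilities sum to at most one, so
$$\rho\,m(m-1)\le16.$$

Hence $K_j\le1$ for some $j=O(\rho^{-1/2})$. Put $c=36/\rho$. By (12), $K_i\le\exp(cK_{i+1})$ for all $i<j$. For $y\ge c$ we have $\exp(cy)\le\exp(\exp y)$. So $H/2=K_0$ is at most the result of exponentiating $c$ a total of $2j$ times. Thus
$$\log^*H\le2j+\log^*c+1=O(\rho^{-1/2}),$$
which is the required bound. ∎

### E.2 The matching mechanism

Measure money in half-units and put $K=6H$. On the event of Lemma 6, the two highest values then lie in $[1,K]$. The mechanism discards bids below $1$ and treats bids above $K$ as $K$. From here on, profiles refer to the bids after this step.

Set $\lambda_0=K$ and $\lambda_j=\max\{1,\ln\lambda_{j-1}\}$. Let $m=\log^*K$, so that $\lambda_m=1$, and put $\kappa=1/(4m^2)$.

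**Revenue.** The seller receives $R=\kappa V$, where
$$V(\mathbf b)=\max\Big\{\max_{j\le m}\frac{b_j}{\lambda_j},\ \max_j\frac{b_{j+1}^2}{b_j}\Big\}.$$
Terms involving missing bids are omitted, and $V(\emptyset)=0$. The second inner maximum equals $\max_{i<j}b_j^2/b_i$. Adding a bid therefore never lowers $V$, so the mechanism is censorship-proof.

**Allocation.** For bidder $i$, let $\beta_1\ge\beta_2\ge\cdots$ be the other bids, and put $\beta_0=K$. Define a measure $\mu^i$ as the sum of the following measures, whenever the bids they refer to exist.

- For $1\le j\le m$, the measure $\mu_j$ has an atom of mass $1/\lambda_j$ at $\beta_{j-1}/\lambda_{j-1}$, and density $1/(\lambda_jz)$ from that point to $\beta_{j-1}$.
- For $1\le j<m$, the measure $\nu_j$ has density $2/\beta_j$ on $[0,\beta_j]$.

Each has mass at most $2$, so $\mu^i$ has mass at most $4m$. Direct integration gives
$$\int_{[0,v]}z\,d\mu_j=\frac{\min\{v,\beta_{j-1}\}}{\lambda_j}\quad\text{if }v\ge\frac{\beta_{j-1}}{\lambda_{j-1}},\qquad\int_{[0,v]}z\,d\nu_j=\frac{\min\{v,\beta_j\}^2}{\beta_j}.\tag{13}$$

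Rank the bids, breaking ties by a uniformly random priority order. We verify the incentive conditions for each fixed order; averaging over orders gives an anonymous mechanism.

A bidder among the top $m$ wins with probability $\kappa\mu^i([0,b_i])\le1/m$. Everyone else wins with probability zero. This rule is feasible and monotone, so Myerson payments make it bidder IC. A bidder among the top $m$ pays
$$p_i\ge\kappa\int_0^{b_i}\big(\mu^i([0,b_i])-\mu^i([0,z])\big)\,dz=\kappa\int_{[0,b_i]}z\,d\mu^i.\tag{14}$$

**Seller IC.** For a nonempty profile, we find a nonempty set $A$ of bids with $V(\mathbf b_A)\ge V(\mathbf b)$, each member of which pays at least $R(\mathbf b)$. A term $b_{j+1}^2/b_j$ with $j\ge m$ is at most $b_m=b_m/\lambda_m$. So one of two cases applies.

- *$V=b_j/\lambda_j$ for some $j\le m$.* Let $A$ be the top $j$ bids. For a bidder ranked above $j$, we have $\beta_{j-1}=b_j$. For bidder $j$, we have $\beta_{j-1}/\lambda_{j-1}\le b_j\le\beta_{j-1}$. Here the lower bound follows from maximality if $j\ge2$, and from $b_1\ge1$ if $j=1$. By (13) and (14), every member pays at least $\kappa b_j/\lambda_j$.
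- *$V=b_{j+1}^2/b_j$ for some $j<m$.* Let $A=\{j,j+1\}$. By the formula for $\nu_j$, bidder $j+1$ pays at least $\kappa b_{j+1}^2/b_j$. Bidder $j$ pays at least $\kappa b_{j+1}$, which is no smaller.

In particular $R\le\sum_ip_i$, as Definition 1 requires. If $A$ contains a fake bid, then $R(\mathbf b)\le P_S(\mathbf b)$. If it does not, then $R(\mathbf b)\le R(\mathbf b_T)$. In both cases (1) holds.

Finally, on the event of Lemma 6, $V\ge B_2^2/B_1\ge\mathrm{OPT}/12$. The $H$-guarantee is therefore at least $\kappa/(96e)=\Omega(1/(\log^*H)^2)$. ∎
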